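\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{The Oracle Complexity of Critical Points in Nonsmooth Convex--Convex Fractional Programming with Fixed-Point Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a ratio of two nonsmooth convex functions over the fixed-point set of a quasi-nonexpansive operator. The denominator and the subgradients are bounded on the range of the operator, and an approximate fixed point is given.
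We propose a subgradient splitting method that solves no subproblems and finds a point with criticality gap $\eps$ and fixed-point residual $\delta=O(\eps)$. It evaluates the denominator $O(\eps^{-1})$ times, the numerator $O(\eps^{-3})$ times and the operator $O(\eps^{-1}\delta^{-2})$ times. The last count drops to $O(\eps^{-2}\delta^{-1})$ for a nonexpansive operator. If the denominator is strongly convex and the ratio is bounded away from zero, the numerator and operator counts lose a factor $\eps^{-1}$.
Our main result is that all these bounds are optimal among dimension-independent bounds, even for randomized algorithms. In an explicit range of parameters, they are matched up to absolute constants.
The same results hold for differences of convex functions.
\end{abstract}

\section{Introduction}

A fractional program asks for the best ratio of two quantities, such as cost per unit of output. Its difficulty depends on the curvature of the denominator. A nonnegative convex function divided by a positive concave one is quasi-convex, whereas a ratio of two convex functions can have many local minimizers. In the second case one usually looks for a critical point.

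This work concerns the problem
\begin{equation}\label{P}\tag{P}
\begin{array}{ll}
\text{minimize} & \theta(x):=\dfrac{f(x)}{g(x)}\\[2mm]
\text{subject to} & x\in\fix T,
\end{array}
\end{equation}
under the following conditions:
\begin{itemize}
\item[(A1)] $T:\R^k\to\R^k$ is quasi-nonexpansive and $\fix T\neq\emptyset$;
\item[(A2)] $f:\R^k\to\R$ is convex, and $f\ge0$ on the range $\im T$;
\item[(A3)] $g:\R^k\to\R$ is \emph{convex}, and $0<g\le M$ on $\im T$.
\end{itemize}
An algorithm may evaluate $T$ and may ask for values and subgradients of $f$ and $g$.

For a concave denominator, Prangprakhon and Nimana \cite{PN25} introduced the \emph{fixed-point subgradient splitting method} (FSSM). It solves no subproblems and, when its iterates are bounded, reaches an objective value at most $\eps$ above the optimum in $O(\eps^{-2})$ steps. They single out the convex--convex case as a key direction for further work. We give a method for this case and determine how many evaluations of $f$, $g$ and $T$ the problem requires.

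\subsection{Existing Methods for Convex--Convex Fractional Programming}

With a convex denominator, Dinkelbach's parametric function $f-\theta g$ \cite{D67} is a difference of convex (DC) functions. The methods of Bo\c{t} and Csetnek \cite{BC17}, Zhang and Li \cite{ZL22}, Bo\c{t} et al.\ \cite{BDL22} and Bo\c{t} et al.\ \cite{BLT25} linearize the denominator, as the DC algorithm does \cite{PL97}. They need proximal operators for the numerator or projections onto the feasible set. The recent subgradient methods of Arunrat and Nimana \cite{AN26} allow an implicitly defined feasible set, but they keep the denominator concave.

For DC programs, $O(1/\eps)$ exactly solved convex subproblems bring the linearization gap below $\eps$ \cite{YS22,AKZ24}. For nearly $\eta$-critical points, see \cite{YLY24}, a bound of $O(\eta^{-4})$ stochastic subgradients is known \cite{HQLY24}. These upper bounds do not tell us whether the work on successive convex subproblems can be shared.

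\subsection{Fixed-Point Constraints and Lower Bounds}

Optimization over $\fix T$ goes back to Yamada's hybrid steepest descent method \cite{Y01}; see Iiduka \cite{I16} for nonsmooth objectives and quasi-nonexpansive operators. When there is no objective, Halpern's iteration \cite{H67} gives a residual $\delta$ for a nonexpansive operator in $O(1/\delta)$ steps \cite{L21,D20}, which is optimal \cite{PR22}.

Nonsmooth convex minimization requires $\Omega(\eps^{-2})$ subgradients in high dimension \cite{NY83}. Lower bounds for stationarity are known for smooth problems \cite{CDHS20}, affinely constrained composite problems \cite{LLX25} and smooth minimax problems \cite{LTZJ21,PZL26}. Constrained Goldstein stationarity, a different notion from ours, can require exponentially many deterministic queries \cite{DY26}. We know of no matching bounds for Problem \eqref{P}.

\subsection{Contributions of the Paper}

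Let $L$ bound the subgradients, let $\Delta$ measure the possible decrease of the objective, and let $\sigma\ge0$ measure the strong convexity of the denominator; see Assumption \ref{ass}. Let $R$ be the radius within which criticality is tested, and put
\begin{equation}\label{Lambda}
\Lambda:=\frac{\Delta}{\eps+\sigma R^2}.
\end{equation}
In the range
\begin{equation}\label{range}
\eps+\sigma R^2\le10^{-11}\Delta,\qquad \Delta\le LR,\qquad 0<\delta\le\frac{\eps}{8L},
\end{equation}
the dimension-independent complexity is as follows, up to absolute constants.
\begin{center}
\begin{tabular}{ll}\toprule
Oracle & Number of calls\\ \midrule
denominator $g$ & $\Delta/\eps$\\
numerator $f$ & $\Lambda L^2R^2/\eps^2$\\
quasi-nonexpansive $T$ & $\Lambda R^2/\delta^2$\\
nonexpansive $T$ & $\Lambda LR^2/(\eps\delta)$\\ \bottomrule
\end{tabular}
\end{center}

\begin{enumerate}
\item \textbf{Spherical Fixed-Point Subgradient Splitting Method (SFSSM):} One method attains all the bounds simultaneously (Theorem \ref{upper}). Its steps are explicit and its iterates are not assumed to be bounded. It need not know $M$, $\Delta$, $\sigma$, or whether $T$ is nonexpansive.

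\item \textbf{Matching Lower Bounds:} In the range \eqref{range}, no randomized algorithm improves a line of the table, whatever finite budgets it has for the other oracles (Theorem \ref{lower}). In particular, for $\sigma=0$ the numerator must be evaluated on the order of $\eps^{-3}$ times, even if the feasible set is a ball. The rate of the FSSM therefore cannot be carried over to convex denominators.

\item \textbf{Consequences:} The table also holds for DC programs (Corollary \ref{dc}). When $T$ is a metric projection, nearly $\eta$-critical points have complexity $\Theta(\eta^{-4})$, even with exact subgradients (Corollary \ref{near}).
\end{enumerate}

\subsection{Organization}

Section \ref{s2} defines criticality and the oracle model. Section \ref{s3} presents and analyzes the SFSSM. Section \ref{s4} proves the lower bounds, and Section \ref{s5} derives the two consequences.

\section{Preliminaries}\label{s2}

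We write $P_C$ and $N_C$ for the metric projection onto, and the normal cone to, a nonempty closed convex set $C\subset\R^k$. An operator $T$ with a fixed point is \emph{$\rho$-strongly quasi-nonexpansive} if
\[
\|Tx-z\|^2\le\|x-z\|^2-\rho\|Tx-x\|^2\qquad(x\in\R^k,\ z\in\fix T).
\]
It is \emph{quasi-nonexpansive} if this holds with $\rho=0$, and a \emph{cutter} if it holds with $\rho=1$. It satisfies the \emph{demi-closedness principle} if $x^n\to x$ and $Tx^n-x^n\to0$ imply $x\in\fix T$.

We use the following standard facts \cite{BaC17,C12}. The fixed-point set of a quasi-nonexpansive operator is closed and convex. If $S$ is nonexpansive and has a fixed point, then $(\Id+S)/2$ is a cutter. The projection $P_C$ is a cutter, $2P_C-\Id$ is nonexpansive, and
\begin{equation}\label{fne}
\|P_Cx-P_Cy\|^2+\|(x-P_Cx)-(y-P_Cy)\|^2\le\|x-y\|^2.
\end{equation}
Let $\chi\ge0$ be a convex function with a zero, and let $\chi'(x)\in\partial\chi(x)$. The \emph{subgradient projection} of $\chi$ sends $x$ to $x-\chi(x)\chi'(x)/\|\chi'(x)\|^2$ if $\chi(x)>0$, and to $x$ otherwise. It is a cutter whose fixed points are the zeros of $\chi$.

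A point $x\in\fix T$ is \emph{critical}, or lifted stationary \cite{BDL22}, if
\begin{equation}\label{crit}
0\in\partial f(x)+N_{\fix T}(x)-\theta(x)\partial g(x).
\end{equation}
For differentiable $g$, this is the usual first-order condition. To relax it, recall that $w\in\partial_\eps\varphi(x)$ means $\varphi(y)\ge\varphi(x)+\ip{w}{y-x}-\eps$ for all $y$.

\begin{definition}\label{def}
A point $x$ is \emph{$\delta$-feasible} if $\|x-y\|\le\delta$ and $\|Ty-y\|\le\delta$ for some $y$. It is \emph{$(\eps,\delta,R)$-critical} if, in addition, $f(x)\ge0$, $g(x)>0$, and there is $w\in\partial_\eps(\theta(x)g)(x)$ such that
\begin{equation}\label{gap}
f(z)\ge f(x)+\ip{w}{z-x}-\eps\qquad\text{for all $z\in\fix T$ with $\|z-x\|\le R$.}
\end{equation}
\end{definition}

The definition is permissive, which strengthens the lower bounds. Our method delivers more: its output has the form $x=Ty$, and $w=\theta(x)g'(x)$ for an exact subgradient $g'(x)$.

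\begin{proposition}\label{limit}
Let $T$ satisfy the demi-closedness principle, and let $x^n$ be $(\eps_n,\delta_n,R)$-critical, where $R>0$ and $\eps_n,\delta_n\to0$. Then every cluster point of $\{x^n\}$ is critical.
\end{proposition}

\begin{proof}
Pass to a subsequence with $x^n\to x$. Demi-closedness gives $x\in\fix T$, so $g(x)>0$ and $\theta(x^n)\to\theta(x)$. The associated vectors satisfy
\[
\|w^n\|\le\eps_n+\theta(x^n)\max_{\|d\|\le1}\big(g(x^n+d)-g(x^n)\big).
\]
Hence we may assume that $w^n\to w$, and then $w\in\theta(x)\partial g(x)$. By \eqref{gap}, $x$ is a local minimizer of the convex function $f-\ip{w}{\cdot}$ on $\fix T$. This gives \eqref{crit}.
\end{proof}

\begin{assumption}\label{ass}
Conditions (A1)--(A3) hold, and a starting point $x^1=Ty$ with $\|Ty-y\|\le\delta$ is given. There are constants $L,\Delta>0$ and $\underline\theta,\sigma\ge0$ such that:
\begin{itemize}
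\item[(i)] $\|f'(x)\|+\theta(x^1)\|g'(\tilde x)\|\le L$ for all subgradients at all $x,\tilde x\in\im T$;
\item[(ii)] $\theta\ge\underline\theta$ on $\im T$, and $M(\theta(x^1)-\underline\theta)\le\Delta$;
\item[(iii)] $\underline\theta\,g-\frac\sigma2\|\cdot\|^2$ is convex.
\end{itemize}
\end{assumption}

Conditions (ii) and (iii) always hold with $\underline\theta=\sigma=0$ and $\Delta\ge M\theta(x^1)$. Condition (i) holds for some $L$ if $\im T$ is bounded or if $f$ and $g$ are Lipschitz.

Put $U:=(\Id+T)/2$. Quasi-nonexpansivity and the parallelogram law give
\begin{equation}\label{U}
\|Uv-z\|^2\le\|v-z\|^2-\tfrac14\|Tv-v\|^2\qquad(z\in\fix T).
\end{equation}
Iterating $U$ from any $v$ therefore produces a starting point within $1+4\dist(v,\fix T)^2/\delta^2$ evaluations of $T$. We do not count this preliminary work.

A \emph{call} to $T$ returns $Tx$. A call to $f$ or $g$ returns the value and a subgradient at $x$. The upper bounds allow any subgradient, and the lower bounds use the one of least norm. An \emph{algorithm} chooses each oracle, each query point in $\R^k$ and its output as measurable functions of the earlier answers and a random seed. It has \emph{budgets} $Q_g,Q_f,Q_T$ if it never exceeds these numbers of calls.

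\section{Spherical Fixed-Point Subgradient Splitting Method}\label{s3}

Fix $\eps,R>0$, put $\kappa:=\eps/(8L)$, and let $0<\delta\le\kappa$. The first routine examines the constraint near a point $y$. It either finds an approximate fixed point close to $y$ or separates $y$ from $\fix T$.

\medskip
\begin{algorithm}[H]
\textbf{Initialization}: Given $y\in\R^k$, set $v^0:=y$ and $i:=0$.

\textbf{Step 1.} If $\|v^i-y\|>2\kappa$ or $i\ge8\kappa^2/\delta^2$, return the \emph{direction} $d:=(v^i-y)/\|v^i-y\|$.

\textbf{Step 2.} Compute $Tv^i$. If $\|Tv^i-v^i\|\le\delta$, return the \emph{point} $x:=Tv^i$.

\textbf{Step 3.} Set $v^{i+1}:=\frac1{i+2}y+\frac{i+1}{i+2}Uv^i$, increase $i$ by one and go to Step 1.
\caption{Feasibility Routine}\label{alg1}
\end{algorithm}

\medskip
\begin{algorithm}[H]
\textbf{Initialization}: Take $x^1$ as in Assumption \ref{ass} and set $n:=1$.

\textbf{Step 1.} Compute $\theta_n:=\theta(x^n)$ and $w^n:=\theta_ng'(x^n)$. Set $t:=0$ and $y^0:=x^n$.

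\textbf{Step 2.} Apply Algorithm \ref{alg1} to $y^t$. If it returns a direction $d$, go to Step 4. If it returns a point $x$, go to Step 3.

\textbf{Step 3.} If $f(x)-f(x^n)-\ip{w^n}{x-x^n}\le-\eps/2$, set $x^{n+1}:=x$, increase $n$ by one and go to Step 1. Otherwise, stop if $f'(x)=w^n$, and else set
\[
d:=\frac{w^n-f'(x)}{\|w^n-f'(x)\|}.
\]

\textbf{Step 4.} Set $b:=y^t-x^n+\kappa d$. Stop if $b=0$ or $\kappa\sqrt{t+1}>R$. Otherwise set
\[
y^{t+1}:=x^n+\kappa\sqrt{t+1}\,\frac{b}{\|b\|},
\]
increase $t$ by one and go to Step 2.

\textbf{Output}: The current center $x^n$.
\caption{Spherical Fixed-Point Subgradient Splitting Method (SFSSM)}\label{alg2}
\end{algorithm}
\medskip

\begin{remark}
Algorithm \ref{alg1} is Halpern's iteration with stopping tests. Switching between constraint steps and objective steps goes back to Polyak \cite{P67}, and Step 4 is a simplified form of Haugazeau's aggregation of half-spaces \cite{H68}. Since $y^t$ lies on the sphere of radius $\kappa\sqrt t$ about $x^n$, a long inner loop can only produce a long step. This is how the method benefits from $\sigma>0$ without knowing $\sigma$.
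\end{remark}

\subsection{Basic Estimates}

Assumption \ref{ass} is in force throughout this section. We start with the feasibility routine.

\begin{lemma}\label{restore}
Algorithm \ref{alg1} has the following properties.
\begin{itemize}
\item[(i)] A returned point $x$ is $\delta$-feasible, lies in $\im T$, and satisfies $\|x-y\|\le3\kappa$.
\item[(ii)] A returned direction is well defined, and $\ip{d}{z-y}\ge\kappa$ for all $z\in\fix T$.
\item[(iii)] There are at most $9\kappa^2/\delta^2$ calls to $T$, and at most $10\kappa/\delta$ if $T$ is nonexpansive.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (i) follows from the tests and $\delta\le\kappa$.

For (ii), let $z\in\fix T$ and $\Gamma_i:=\|y-z\|^2-\|v^i-z\|^2$. Whenever Step 3 is reached, convexity of the squared norm and \eqref{U} give
\[
(i+2)\Gamma_{i+1}\ge(i+1)(\Gamma_i+\delta^2/4).
\]
By induction $\Gamma_i\ge i\delta^2/8$, that is,
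\[
2\ip{v^i-y}{z-y}\ge\|v^i-y\|^2+i\delta^2/8.
\]
Thus $v^i\ne y$ for $i\ge1$. When Step 1 returns $d$, we obtain
$\ip{d}{z-y}\ge\max\{\|v^i-y\|/2,\sqrt{i\delta^2/8}\}\ge\kappa$.

The first bound in (iii) follows from Step 1. For the second, we recall the potential argument for Halpern's iteration; compare \cite{L21,D20,PR22}. Let $T$ be nonexpansive, and put $r^i:=v^i-Uv^i$ and $\zeta:=v^{i+1}-v^i$. Since $U$ is nonexpansive,
\[
\|r^{i+1}-r^i\|^2\le2\ip{r^{i+1}}{\zeta}-2\ip{r^i}{\zeta}.
\]
Step 3 gives $(i+1)\zeta=y-v^{i+1}-(i+1)r^i$ and $(i+2)\zeta=y-v^i-(i+1)r^i$. Multiply the inequality by $(i+1)(i+2)$ and substitute these two identities into its two inner products, respectively. The result is $E_{i+1}\le E_i$, where
\[
E_i:=i(i+1)\|r^i\|^2+2(i+1)\ip{r^i}{v^i-y}.
\]
As $E_0=0$, we get $\|r^i\|\le2\|v^i-y\|/i$ for $i\ge1$. In Step 2 this gives $\|Tv^i-v^i\|\le8\kappa/i$. Hence there are at most $\lceil8\kappa/\delta\rceil+1\le10\kappa/\delta$ calls.
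\end{proof}

The next lemma describes the outer and inner loops of the SFSSM. We write
\[
\varphi_n(x):=f(x)-f(x^n)-\ip{w^n}{x-x^n},\qquad Z_n:=\{z\in\fix T:\varphi_n(z)<-\eps\},
\]
and $D_n:=\|x^{n+1}-x^n\|$.

\begin{lemma}\label{loops}
The following statements hold.
\begin{itemize}
\item[(i)] The values $\theta_n$ decrease, and $\sum_n(\eps+\sigma D_n^2)\le2\Delta$, where the sum runs over all $n$ for which $x^{n+1}$ is produced.
\item[(ii)] If the SFSSM stops, its output is $(\eps,\delta,R)$-critical.
\end{itemize}
\end{lemma}

\begin{proof}
(i) All centers lie in $\im T$. Hence $\theta_n\ge\underline\theta$, and $\theta_ng-\frac\sigma2\|\cdot\|^2$ is convex. Since $f(x^n)=\theta_ng(x^n)$, we have
\begin{equation}\label{descent}
f(x^{n+1})-\theta_ng(x^{n+1})\le\varphi_n(x^{n+1})-\tfrac\sigma2D_n^2\le-\tfrac12(\eps+\sigma D_n^2).
\end{equation}
Dividing by $g(x^{n+1})\in(0,M]$ gives $\theta_n-\theta_{n+1}\ge(\eps+\sigma D_n^2)/(2M)$. Summation proves (i).

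(ii) If $Z_n=\emptyset$, there is nothing to prove. Let $z\in Z_n$. We first show that every direction used in Step 4 satisfies
\begin{equation}\label{cut}
\ip{d}{z-y^t}\ge\kappa.
\end{equation}
For a direction returned by Algorithm \ref{alg1}, this is Lemma \ref{restore}(ii). If Step 3 rejects $x$, then
\[
\ip{f'(x)-w^n}{z-x}\le\varphi_n(z)-\varphi_n(x)<-\eps/2.
\]
In particular, the method does not stop in Step 3. Since $\|f'(x)-w^n\|\le L$ by (i), we have $\ip{d}{z-x}\ge\eps/(2L)=4\kappa$. Now \eqref{cut} follows from $\|x-y^t\|\le3\kappa$.

Next we prove by induction that $\ip{y^t-x^n}{z-x^n}\ge\kappa^2t$. This is clear for $t=0$. If it holds for $t$, then \eqref{cut} and $\|y^t-x^n\|^2=\kappa^2t$ yield
\[
\ip{b}{z-x^n}\ge\kappa^2(t+1)+\kappa\ip{d}{y^t-x^n}=\frac{\kappa^2(t+1)+\|b\|^2}{2}.
\]
So $b\ne0$ and $\ip{b/\|b\|}{z-x^n}\ge\kappa\sqrt{t+1}$. This completes the induction and shows that $\|z-x^n\|\ge\kappa\sqrt{t+1}$. The method can therefore stop only if $\|z-x^n\|>R$. This proves \eqref{gap} with $w=w^n$.
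\end{proof}

\subsection{Complexity of the Method}

\begin{theorem}\label{upper}
Let Assumption \ref{ass} hold and let $0<\delta\le\eps/(8L)$. Put
\[
\mathcal N:=2+\frac{38\Delta}{\eps}+\frac{64L^2R^2}{\eps^2}(1+4\Lambda).
\]
The SFSSM returns an $(\eps,\delta,R)$-critical point after at most $1+2\Delta/\eps$ calls to $g$, $\mathcal N$ calls to $f$, and $9\mathcal N\kappa^2/\delta^2$ calls to $T$. If $T$ is nonexpansive, it makes at most $10\mathcal N\kappa/\delta$ calls to $T$.

In particular, if $\eps+\sigma R^2\le\Delta\le LR$, these four numbers are at most
\[
\frac{3\Delta}{\eps},\qquad 360\,\frac{\Lambda L^2R^2}{\eps^2},\qquad 51\,\frac{\Lambda R^2}{\delta^2},\qquad 450\,\frac{\Lambda LR^2}{\eps\delta}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{loops}(i), the center changes at most $2\Delta/\eps$ times. Each center needs one call to $g$, and each inner loop has $\kappa^2t\le R^2$. So the method stops, and Lemma \ref{loops}(ii) applies.

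Let $t_n$ be the value of $t$ when $x^{n+1}$ is accepted. Lemma \ref{restore}(i) gives $\kappa\sqrt{t_n}\le D_n+3\kappa$, and so $\kappa^2t_n\le2D_n^2+18\kappa^2$. Together with $\kappa^2t_n\le R^2$, this yields
\[
(\eps+\sigma R^2)\kappa^2t_n\le R^2(\eps+2\sigma D_n^2)+18\sigma R^2\kappa^2.
\]
Summing and using Lemma \ref{loops}(i), we obtain
\[
\sum_n(t_n+1)\le\frac{4\Lambda R^2}{\kappa^2}+\frac{38\Delta}{\eps}.
\]
The last inner loop executes Step 2 at most $1+R^2/\kappa^2$ times. Thus Step 2 is executed at most $\mathcal N-1$ times in all. Each execution is followed by at most one call to $f$, and one more call is needed at $x^1$. Lemma \ref{restore}(iii) bounds the calls to $T$.

For the last assertion, use $\Lambda\ge1$ and $1\le\Delta/\eps\le L^2R^2/\eps^2$.
\end{proof}

\begin{remark}
The method can also be run with $R=\infty$. The center still changes at most $2\Delta/\eps$ times, although the last inner loop may be infinite. The proof of Lemma \ref{loops}(ii) shows that $Z_n=\emptyset$ for the last center. That center satisfies \eqref{gap} on all of $\fix T$, even if this set is unbounded.
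\end{remark}

\section{Lower Bounds for Randomized Algorithms}\label{s4}

We now show that each count in Theorem \ref{upper} is of the right order.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $L,R,\Delta,\eps,\delta>0$ and $\sigma\ge0$ satisfy \eqref{range}. Consider a randomized algorithm whose budgets $Q_g,Q_f,Q_T$ are finite and independent of $k$. Suppose that it returns an $(\eps,\delta,R)$-critical point with probability at least $1/2$, in every dimension $k$ and on every instance satisfying Assumption \ref{ass} with these constants. Then
\[
Q_g\ge c\,\frac{\Delta}{\eps},\qquad Q_f\ge c\,\frac{\Lambda L^2R^2}{\eps^2},\qquad Q_T\ge c\,\frac{\Lambda R^2}{\delta^2}.
\]
If success is required only for nonexpansive $T$, the first two bounds still hold, and
\[
Q_T\ge c\,\frac{\Lambda LR^2}{\eps\delta}.
\]
The hard instances have $x^1\in\fix T$. Their operator $T$ is $\frac12$-strongly quasi-nonexpansive, satisfies the demi-closedness principle, and has its range in the ball of radius $R/4$ about $x^1$. For the first two bounds, $T$ is the projection onto this ball.
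\end{theorem}

The construction has about $\Delta/\eps$ stages. In stage $j$, the denominator rewards raising a \emph{trigger} $p_j$. A hidden constraint then forces a \emph{counter} $u_j$ to rise, which switches the denominator to the next stage. The direction of $u_j$ can be found only after a long chain of other directions.

When $\sigma=0$, one chain uses a fixed fraction of the available radius, so the stages cannot simply be concatenated. Instead, the trigger and the chain may return to zero once their stage is over. Only the short counters keep a record of the progress.

Chains of affine functions are due to Nemirovski and Yudin \cite{NY83}. The use of random frames follows \cite{WS16,CDHS20}, and inner chains are inserted into outer ones in \cite{LTZJ21,PZL26}. Our nonexpansive operator is related to the shift operator of \cite{PR22}.

\subsection{The Hard Instances}

Replacing $(T,f,g)$ by $(RT(\cdot/R),\,LRf(\cdot/R),\,LRg(\cdot/R))$ shows that it suffices to treat $L=R=1$. We take $x^1=0$ and set
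\[
\mu:=\eps+\sigma,\quad h:=10^5\eps,\quad J:=\Big\lfloor\frac{\Delta}{10^5h}\Big\rfloor,\quad r:=\frac1{16}\sqrt{\frac\eps\mu},\quad s:=\frac1{16\sqrt J}.
\]
There are three families of instances, I, II and III, for which we put
\[
a:=200h,\qquad a:=200\delta,\qquad a:=200\sqrt{\delta h},
\]
respectively. Let $N:=\lfloor r^2/a^2\rfloor$ and $\tau:=1/(8(N+1))$. By \eqref{range}, we have $\mu\le10^{-11}$, $\delta\le\eps\le h\le10^{-6}$ and $J\ge\Delta/(2\cdot10^{10}\eps)\ge5\mu/\eps\ge5$. Consequently
\begin{equation}\label{par}
a\le200h,\qquad 19000h\le19\sqrt h\le s\le r\le\tfrac1{16},\qquad \mu r^2=\frac{\eps}{256},\qquad N\ge2.
\end{equation}

\paragraph{Coordinates.}
Let $q(x)$ be the last coordinate of $x\in\R^k$. Take an orthonormal frame $\{b_{j,i}:1\le j\le J,\ 0\le i\le N+1\}$ in the hyperplane $q=0$, and define
\[
c_{j,0}(x):=\frac{\ip{b_{j,0}}{x}}{r},\qquad c_{j,i}(x):=\frac{\ip{b_{j,i}}{x}}{a}\quad(1\le i\le N),\qquad c_{j,N+1}(x):=\frac{\ip{b_{j,N+1}}{x}}{s}.
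\]
The triggers are $p_j:=c_{j,0}$ and the counters are $u_j:=c_{j,N+1}$. Let $B$ be the closed ball of radius $1/4$ about $0$, and let
\begin{align*}
K&:=\{x:|p_j(x)|\le1\text{ and }|u_j(x)|\le1\text{ for all }j\},\\
\chi(x)&:=\dist(x,K)+a\max\Big\{0,\ \max_{j,\;1\le i\le N+1}\big(p_j(x)-c_{j,i}(x)-i\tau\big)\Big\}.
\end{align*}
The function $\chi$ is convex and $\frac52$-Lipschitz, and $\chi(0)=0$.

\paragraph{The denominator.}
For $1\le j\le J$, the two affine \emph{pieces of index $j$} are
\[
\ell_j:=h\Big(\sum_{i<j}(40u_i-3)+p_j\Big),\qquad \ell_j^0:=h\Big(\sum_{i<j}(40u_i-3)-2\Big).
\]
Let $g_0$ be the maximum of all $2J$ pieces, so that $g_0(0)=0$. The gradient of each piece has norm at most $41h\sqrt J/s=656hJ\le\Delta/100$. With $\omega(x):=7\|x\|-6$, put
\[
g(x):=1+\max\{g_0(x),\omega(x)\}+\sigma\|x\|^2.
\]

\paragraph{The numerator and the operator.}
Put
\[
f(x):=1+\max\{\pi(x),\omega(x)\}+8\mu\|x\|^2,\qquad T:=T_0P_B,
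\]
where $\pi$ and $T_0$ depend on the family:
\begin{center}
\begin{tabular}{lll}\toprule
Family & $\pi$ & $T_0$\\ \midrule
I & $\chi/10$ & $\Id$\\
II & $0$ & the subgradient projection of $\chi$, with least-norm subgradients\\
III & $|q|/10$ & $(\Id+S)/2$\\ \bottomrule
\end{tabular}
\end{center}
To define $S$, let
\[
H_i:=\{x:c_{j,i-1}(x)-c_{j,i}(x)\le\tau\text{ for all }j\}\qquad(1\le i\le N+1),
\]
and let $V_i:=2P_{H_i}-\Id$. Let $Wx$ be the point $P_{H_1}x$ with its last coordinate replaced by $\sqrt{q(x)^2+\dist(x,H_1)^2}$. Then
\[
S:=P_K\,W\,V_2V_3\cdots V_{N+1},
\]
where $V_{N+1}$ acts first.

The map $W$ is nonexpansive. Indeed, $P_{H_1}$ leaves $q$ unchanged, and the triangle inequality gives
\[
|q(Wx)-q(Wy)|^2\le|q(x)-q(y)|^2+\|(x-P_{H_1}x)-(y-P_{H_1}y)\|^2,
\]
so the claim follows from \eqref{fne}. Hence $S$ is nonexpansive. It fixes every point of $K\cap\bigcap_iH_i$ at which $q=0$.

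Both $g_0$ and $\pi$ are bounded in absolute value by $\|x\|$. Thus $\omega$ is strictly smaller than both when $\|x\|<3/4$, and strictly larger than both when $\|x\|>1$. Its only purpose is to make distant queries useless.

We call $z$ a \emph{test point of stage $j$} if it lies in the span of the frame, if $c_{j,i}(z)=1$ for all $i$, and if for every $l\ne j$ we have $u_l(z)\in[0,1]$ and $c_{l,i}(z)=0$ for $0\le i\le N$.

\begin{lemma}\label{inst}
The following statements hold in each family.
\begin{itemize}
\item[(i)] The instance satisfies Assumption \ref{ass} with $L=1$ and has the properties listed at the end of Theorem \ref{lower}, with $T=P_B$ in family I. In families I and III, $T$ is nonexpansive.
\item[(ii)] Every test point $z$ lies in $\fix T$ and has $\pi(z)=0$.
\item[(iii)] If $x$ is $\delta$-feasible, then $\|x\|\le0.3$, $\theta(x)\in[\frac12,2]$ and $\dist(x,K)\le8\delta+10\pi(x)$.
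\item[(iv)] If $x$ is $\delta$-feasible, $\pi(x)\le5h$ and $p_j(x)\ge\frac34$, then $u_j(x)\ge\frac14$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The operator $T_0$ is a cutter that fixes $0$, so $\im T\subset B$. For $z\in B\cap\fix T_0$,
\[
\|Ty-z\|^2\le\|y-z\|^2-\|y-P_By\|^2-\|P_By-Ty\|^2\le\|y-z\|^2-\tfrac12\|Ty-y\|^2.
\]
The first inequality with $z=0$ shows that $\fix T=B\cap\fix T_0$. The second then gives strong quasi-nonexpansivity. In families I and III, $T$ is nonexpansive and hence satisfies the demi-closedness principle. In family II, this principle follows from $\im T\subset B$ and
\begin{equation}\label{sp}
\chi(y)\le\tfrac52\|T_0y-y\|.
\end{equation}
We have $\theta(0)=1$. On $B$, we have $f\ge1$ and $0<g\le M:=1+\Delta$. Thus $\underline\theta:=1/M\ge\frac12$ satisfies Assumption \ref{ass}(ii) and (iii). Also $\|f'\|\le\frac14+4\mu$ and $\|g'\|\le\frac1{100}+\frac\sigma2$ on $B$, which gives Assumption \ref{ass}(i).

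(ii) We have $\|z\|^2\le r^2+Na^2+Js^2\le3/256$, so $z\in B$. Moreover $q(z)=0$, $\chi(z)=0$ and $z\in K\cap\bigcap_iH_i$.

(iii) Take $y$ as in Definition \ref{def} and put $y':=P_By$. Since $Ty\in B$,
\[
\|x-y'\|\le2\delta,\qquad \|T_0y'-y'\|=\|P_BTy-P_By\|\le\delta.
\]
Hence $\|x\|\le0.3$, $f(x)\in[1,1.1]$ and $g(x)\in[0.99,1.01]$. In family I, $\dist(x,K)\le\chi(x)=10\pi(x)$. In family II, \eqref{sp} gives $\dist(x,K)\le\chi(x)\le8\delta$. In family III, $Sy'\in K$ and $\|x-Sy'\|\le4\delta$.

(iv) In families I and II, the estimates just made give $\chi(x)\le a/4$. The term of $\chi$ with $i=N+1$ yields $p_j(x)-u_j(x)-\frac18\le\frac14$, which suffices.

In family III, we follow $y'$ through $S$. The maps $V_i$ act separately on each stage. The point $V_{N+1}y'$ lies in $H_{N+1}$. Writing $\bar u$ for its counter $u_j$, we see that it has $c_{j,N}\le\bar u+\tau$. For $2\le i\le N$, the map $V_i$ replaces the pair $(c_{j,i-1},c_{j,i})=(\beta,\gamma)$ by
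\[
\big(\min\{\beta,\gamma+\tau\},\ \max\{\gamma,\beta-\tau\}\big).
\]
Therefore $y'':=V_2\cdots V_{N+1}y'$ satisfies
\[
c_{j,1}(y'')\le\bar u+N\tau,\qquad p_j(y'')=p_j(y'),\qquad u_j(y'')=\bar u,\qquad q(y'')=q(y').
\]
Let $\vartheta:=\dist(y'',H_1)$. As $p_j-c_{j,1}$ is $(\sqrt2/a)$-Lipschitz, we obtain
\[
\bar u\ge p_j(y')-\tfrac18-\sqrt2\,\vartheta/a.
\]
The last coordinate in $\|Sy'-y'\|\le2\delta$ gives $\sqrt{q(y')^2+\vartheta^2}\le|q(y')|+2\delta$. Since $|q(y')|\le50h+2\delta$, it follows that
\[
\vartheta^2\le4\delta(|q(y')|+\delta)\le225\,\delta h.
\]
Thus $\sqrt2\,\vartheta/a\le0.11$, and $\bar u\ge\frac34-\frac{2\delta}{r}-\frac18-0.11\ge\frac12$. The map $W$ leaves $u_j$ unchanged, and $P_K$ clips it to $[-1,1]$. Hence $u_j(Sy')\ge\frac12$ and $u_j(x)\ge\frac12-4\delta/s\ge\frac14$.
\end{proof}

\subsection{Location of the Critical Points}

The next lemma is the core of the argument. It shows that approximate criticality is possible only in the last stage, even when subgradients from different stages are mixed.

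\begin{lemma}\label{core}
Let $x$ be $\delta$-feasible and let $\theta\in[\frac12,2]$. Let $(\alpha_\ell)$ be probability weights on the pieces, and suppose that some point $\tilde x$ satisfies
\begin{equation}\label{active}
\|\tilde x-x\|\le\frac{s}{200},\qquad \sum_\ell\alpha_\ell\big(g_0(\tilde x)-\ell(\tilde x)\big)\le3\eps.
\end{equation}
Let $w=\theta(v+2\sigma x+e)$, where $v:=\sum_\ell\alpha_\ell\nabla\ell$ and $\|e\|\le3\eps/r$. If
\[
f(z)\ge f(x)+\ip{w}{z-x}-\eps\qquad\text{for all }z\in\fix T,
\]
then $p_J(x)\ge\frac34$.
\end{lemma}

\begin{proof}
Put $\hat x:=P_Kx$, $\hat p_i:=p_i(\hat x)$ and $\hat u_i:=u_i(\hat x)$. These numbers are $p_i(x)$ and $u_i(x)$ clipped to $[-1,1]$, and $\|\hat x\|\le0.3$. Let $\alpha_i$ be the weight of $\ell_i$, and let $m_i$ be the total weight of all pieces of index greater than $i$. As $m_J=0$, there is a smallest $j\ge1$ with $m_j<\frac1{10}$. Let $z$ be the test point of stage $j$ with
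\[
u_i(z)=1\quad(i<j),\qquad u_i(z)=\max\{\hat u_i,0\}\quad(i>j).
\]
Put $A:=\sum_{i<j}(1-\hat u_i)\ge0$ and $D:=\|z-\hat x\|$.

\emph{Step 1: passing from $x$ to $\hat x$.} By Lemma \ref{inst}(ii), the hypothesis at $z$ reads $\pi(x)+\Phi(x)\le\eps$, where
\[
\Phi(\xi):=8\mu(\|\xi\|^2-\|z\|^2)+\theta\ip{v+2\sigma\xi+e}{z-\xi}.
\]
We have $\|v\|\le\frac1{100}$ and $\|e\|\le48\sqrt{\eps\mu}\le48\mu$. Hence $\|\nabla\Phi(\xi)\|\le\frac1{50}+105\mu\le\frac1{20}$ for $\|\xi\|\le0.3$. Lemma \ref{inst}(iii) now gives
\begin{equation}\label{m1}
\tfrac12\pi(x)+\Phi(\hat x)\le2\eps.
\end{equation}

\emph{Step 2: estimating $\Phi(\hat x)$.} Expanding the squares, we find
\[
\Phi(\hat x)=\theta\ip{v}{z-\hat x}+\theta\ip{e}{z-\hat x}+(8\mu-2\theta\sigma)D^2-(16\mu-2\theta\sigma)\ip{z}{z-\hat x}.
\]
In $\ip{z}{z-\hat x}$, the stages before $j$ contribute $s^2A$ and those after $j$ contribute $0$. The part of $z$ in stage $j$ has norm at most $2r$. So $\ip{z}{z-\hat x}\le s^2A+2rD$. With $t:=D/r$ and \eqref{par}, the last three terms of $\Phi(\hat x)$ add up to at least
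\[
\eps\Big(-6t+\frac{t^2}{64}-\frac t8-\frac{A}{16}\Big)\ge-601\eps-\frac{\eps A}{16}.
\]
For the first term, note that $u_i(z)\ge\hat u_i$ for all $i$ and that $m_i\ge\frac1{10}$ for $i<j$. Therefore
\begin{align*}
\frac{\ip{v}{z-\hat x}}{h}&=40\sum_im_i\big(u_i(z)-\hat u_i\big)+\sum_i\alpha_i\big(p_i(z)-\hat p_i\big)\\
&\ge4A+\alpha_j(1-\hat p_j)-(1-\alpha_j).
\end{align*}
We insert these estimates into \eqref{m1} and divide by $\theta h\ge5\cdot10^4\eps$. This gives
\begin{equation}\label{m2}
\frac{\pi(x)}{2\theta h}+3A+\alpha_j(1-\hat p_j)\le1-\alpha_j+\frac1{50}.
\end{equation}
All terms on the left are nonnegative. Thus $\pi(x)\le5h$ and $A\le\frac12$, so that $\hat u_i\ge\frac12$ for all $i<j$. By Lemma \ref{inst}(iii) and \eqref{par}, $\|x-\hat x\|\le51h\le s/300$. Hence $\|\tilde x-\hat x\|\le s/100$.

\emph{Step 3: concentration of the weights.} At $\hat x$ we have $\ell_i-\ell_i^0\ge h$ for every $i$. We also have
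\[
\ell_{i+1}(\hat x)-\ell_i(\hat x)=h(40\hat u_i-3+\hat p_{i+1}-\hat p_i)\ge5h\qquad\text{if $i<J$ and $\hat u_i\ge\tfrac14$.}
\]
These differences are $(42h/s)$-Lipschitz, so they are at least $h/2$ at $\tilde x$. Call a piece \emph{inactive} if it is some $\ell_i^0$, or if it is $\ell_i$ with $i<J$ and $\hat u_i\ge\frac14$. By \eqref{active}, the inactive pieces have total weight at most $6\eps/h<0.01$.

By Step 2, every piece of index at most $j$ other than $\ell_j$ is inactive. Since $m_j<0.1$, it follows that $\alpha_j\ge0.89$. Then \eqref{m2} gives $1-\hat p_j\le0.13/0.89<\frac14$, and so $p_j(x)\ge\frac34$. Lemma \ref{inst}(iv) yields $\hat u_j\ge\frac14$. If $j<J$, the piece $\ell_j$ would be inactive, contrary to $\alpha_j\ge0.89$. Therefore $j=J$.
\end{proof}

\begin{lemma}\label{last}
Every $(\eps,\delta,1)$-critical point $x$ satisfies $\|x\|\le0.3$ and $p_J(x)\ge\frac34$.
\end{lemma}

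\begin{proof}
By Lemma \ref{inst}(iii), $\|x\|\le0.3$ and $\theta:=\theta(x)\in[\frac12,2]$. Thus \eqref{gap} holds on all of $\fix T$. Put $\bar w:=w/\theta-2\sigma x$. For $\|d\|\le r$ we have $\|x+d\|<3/4$, and the $\eps$-subgradient inequality gives
\[
g_0(x+d)-\ip{\bar w}{d}\ge g_0(x)-\eps/\theta-\sigma r^2\ge g_0(x)-3\eps.
\]
Write $g_0$ as the maximum of $\sum_\ell\alpha_\ell\ell$ over probability weights. By the minimax theorem, this maximum can be exchanged with the minimum over $d$. We obtain weights such that
\[
\sum_\ell\alpha_\ell\big(g_0(x)-\ell(x)\big)+r\Big\|\bar w-\sum_\ell\alpha_\ell\nabla\ell\Big\|\le3\eps.
\]
Both terms are nonnegative, so Lemma \ref{core} applies with $\tilde x=x$.
\end{proof}

\subsection{The Cost of Reaching the Last Stage}

We call $f$ the \emph{chain oracle} in family I, and $T$ the chain oracle in families II and III. Only $g$ and the chain oracle depend on the frame.

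\begin{lemma}\label{hide}
Fix a family and an algorithm with finite budgets independent of $k$. Suppose that $Q_g<J$, or that the budget for the chain oracle is less than $(J-1)(N+1)$. Then, for all large $k$, there is a frame for which the output $x$ satisfies
\[
\Pr\big(\|x\|\le1\text{ and }p_J(x)\ge\tfrac12\big)\le\tfrac14.
\]
\end{lemma}

\begin{proof}
List the frame in lexicographic order as $b_1,\dots,b_m$, where $m=J(N+2)$. We say that the vectors $b_{j,0}$ \emph{belong} to $g$ and that all the others belong to the chain oracle. The \emph{$t$-truncation} of an oracle is obtained by deleting every piece, every affine term of $\chi$, and every inequality of $K$ and of the sets $H_i$ that involves some $b_l$ with $l>t$. It depends only on $b_1,\dots,b_t$.

Put $\nu:=a\tau/200$. A point $x$ is \emph{$t$-blind} if
\[
|\ip{b_l}{x}|<\nu\max\{1,\|x\|\}\qquad\text{for all }l>t.
\]

\emph{Claim.} Let $t<m$. At a $t$-blind point, an oracle gives the same answer as its $(t+1)$-truncation if $b_{t+1}$ belongs to it, and the same answer as its $t$-truncation otherwise.

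If $f$ or $g$ is called at $\|x\|>1$, then $\omega$ strictly dominates both before and after truncation. If $T$ is called, then $P_Bx$ is again $t$-blind. So we may assume that $\|x\|\le1$. Write $b_{t+1}=b_{j,i}$. Then $c_{j,i}(x)$ and all later coordinates are smaller than $\tau/200$ in absolute value. We consider the three objects that depend on the frame.
\begin{itemize}
\item \emph{The function $g_0$.} The coordinates $u_j,p_{j+1},u_{j+1},\dots$ are among the small ones, so every piece of index greater than $j$ is strictly below $\ell_j^0$ near $x$. The remaining pieces involve no vector after $b_{j,0}$.
\item \emph{The function $\chi$.} Near $x$, the small coordinates do not contribute to $\dist(\cdot,K)$, and the affine terms of stages after $j$ are negative. If $i=0$, so are those of stage $j$. If $i\ge1$, then for $i'>i$ the term $p_j-c_{j,i'}-i'\tau$ is strictly below the retained term $p_j-c_{j,i}-i\tau$.
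\item \emph{The operator $S$.} Its factors act in the order $V_{N+1},\dots,V_2,W,P_K$. Each deleted inequality therefore involves only small coordinates that have not yet been changed when it is tested. It is satisfied and has no effect.
\end{itemize}
Functions that agree near $x$ have the same least-norm subgradient at $x$. This proves the claim.

Now draw the frame uniformly at random, independently of the seed, and consider the following simulated run. It keeps a level $t$, which starts at $0$. At each call, the level is increased by one if $t<m$ and $b_{t+1}$ belongs to the oracle called. The call is then answered by the truncation at the resulting level.

Consider any one query, or the output, $x$. The event that the level equals $t$ when $x$ is chosen depends only on the seed and $b_1,\dots,b_t$. On this event, so does $x$. Given these data, each $b_l$ with $l>t$ is uniform on the unit sphere of a subspace of dimension at least $k-1-m$. The conditional mean of $\ip{b_l}{x}^2$ is therefore at most $\|x\|^2/(k-1-m)$.

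By Markov's inequality and a union bound, every query and the output are blind for the level at which they are chosen, except with probability at most
\[
\frac{(Q_g+Q_f+Q_T+1)\,m}{\nu^2(k-1-m)}.
\]
This is at most $1/4$ for large $k$. Outside the exceptional event, the claim shows by induction that the simulated run is the true run.

To reach the position of $b_{J,0}$, the level must be increased by $J$ calls to $g$ and $(J-1)(N+1)$ calls to the chain oracle. The budgets do not allow this. Hence, outside the exceptional event, an output with $\|x\|\le1$ has $|p_J(x)|<\nu/r<\frac12$. Averaging over the frame completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By Lemmas \ref{inst}(i), \ref{last} and \ref{hide}, an algorithm that succeeds on a family must have $Q_g\ge J\ge\Delta/(2\cdot10^{10}\eps)$. Its budget for the chain oracle must be at least
\[
(J-1)(N+1)\ge\frac{Jr^2}{2a^2}\ge\frac{1}{1024\cdot10^{10}}\cdot\frac{\Lambda}{a^2}.
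\]
Up to absolute constants, $a^2$ equals $\eps^2$, $\delta^2$ and $\eps\delta$ in families I, II and III, respectively. Families I and III have nonexpansive operators. Undoing the normalization $L=R=1$ gives the four bounds.
\end{proof}

\section{Two Consequences}\label{s5}

\subsection{Differences of Convex Functions}

Consider the minimization of $f-g$ over $\fix T$, where $f,g:\R^k\to\R$ are convex and $T$ satisfies (A1). In Definition \ref{def}, replace $\theta(x)$ by $1$ and drop the sign conditions. Take $x^1$ as in Assumption \ref{ass}. In place of the other conditions there, require that $g-\frac\sigma2\|\cdot\|^2$ be convex and that
\[
\|f'(x)\|+\|g'(\tilde x)\|\le L,\qquad (f-g)(x^1)-(f-g)(x)\le\Delta\qquad(x,\tilde x\in\im T).
\]

\begin{corollary}\label{dc}
Theorems \ref{upper} and \ref{lower} hold for this problem, with the same restrictions on the parameters, if the SFSSM is run with $\theta_n\equiv1$.
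\end{corollary}

\begin{proof}
Inequality \eqref{descent} becomes $(f-g)(x^{n+1})\le(f-g)(x^n)-\frac12(\eps+\sigma D_n^2)$. This again gives the bound on the sum in Lemma \ref{loops}(i), and the rest of Section \ref{s3} is unchanged. The hard instances have $(f-g)(0)=0$ and $f-g\ge-\Delta$ on $B$. The proofs of Lemmas \ref{core} and \ref{last} use only that $\theta\in[\frac12,2]$.
\end{proof}

\subsection{Nearly Critical Points}

Let $T=P_C$. Following the usage in DC programming \cite{HQLY24,YLY24}, we call $x\in C$ \emph{nearly $\eta$-critical} if there are $x'\in C$ and $x''\in\R^k$, both within distance $\eta$ of $x$, such that
\[
\dist\big(\partial f(x')+N_C(x'),\ \theta(x)\partial g(x'')\big)\le\eta.
\]

\begin{corollary}\label{near}
Consider the instances satisfying Assumption \ref{ass} with $L=\Delta=1$ and $\sigma=0$ in which $T$ is a metric projection. As $\eta\to0$, the least dimension-independent budget $Q_f$ with which an algorithm finds a nearly $\eta$-critical point with probability at least $1/2$ is $\Theta(\eta^{-4})$. Here the other two budgets may be any finite numbers independent of $k$. The lower bound holds when $C$ is a ball. The same is true for the problem of Corollary \ref{dc}, with $\theta\equiv1$.
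\end{corollary}

\begin{proof}
Run the SFSSM with $\eps=\eta^2$, $R=\eta$ and $\delta=\kappa$. By Theorem \ref{upper}, it uses $O(\eta^{-4})$ calls and returns $x\in C$ satisfying \eqref{gap} with some $w\in\theta(x)\partial g(x)$. Let $x'$ minimize $f-\ip{w}{\cdot}+\frac12\|\cdot-x\|^2$ over $C$, and put $t:=\|x'-x\|$. Then
\[
t^2\le f(x)-f(x')+\ip{w}{x'-x}\le\eta^2\max\{1,t/\eta\}.
\]
The first inequality follows from strong convexity, and the second from \eqref{gap} and convexity along the segment $[x,x']$. Hence $t\le\eta$. Since $w+x-x'\in\partial f(x')+N_C(x')$, the point $x$ is nearly $\eta$-critical, with $x''=x$.

For the lower bound, take family I with $\Delta=1$, $\sigma=10^{-11}/2$, $\eps=10^{11}\eta^2$ and $\delta=\eps/8$. Condition \eqref{range} holds for small $\eta$, and these instances also satisfy Assumption \ref{ass} with $\sigma=0$.

Let $x$ be nearly $\eta$-critical. There are $w\in\partial f(x')+N_B(x')$ and $v\in\partial g_0(x'')$ such that
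\[
w=\theta(x)(v+2\sigma x'+e),\qquad \|e\|\le2\eta+4\sigma\eta\le48\sqrt{\eps\mu}=3\eps/r.
\]
The vector $v$ is a convex combination of gradients of pieces that attain $g_0(x'')$. Moreover, $\|x''-x'\|\le2\eta\le s/200$ by \eqref{par}. Lemma \ref{core}, applied at $x'$ with $\tilde x=x''$, gives $p_J(x')\ge\frac34$. Thus $p_J(x)\ge\frac34-\eta/r\ge\frac12$. By Lemma \ref{hide},
\[
Q_f\ge(J-1)(N+1)=\Omega(\eps^{-2})=\Omega(\eta^{-4}).
\]
Both arguments apply unchanged when $\theta\equiv1$.
\end{proof}

\section{Concluding Remarks}

Subgradient splitting without subproblems extends to convex--convex fractional programs with fixed-point constraints, and in the range \eqref{range} the SFSSM is optimal for all three oracles at once. Without strong convexity, each of about $\Delta/\eps$ linearizations can cost as much as a new nonsmooth convex problem on the whole ball. With a strongly convex denominator and a ratio bounded away from zero, the total cost is that of about $\Delta/(\eps+\sigma R^2)$ such problems.

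The results concern critical points, which need not be local or global minimizers. The lower bounds require large dimension, and we have not tried to optimize their constants. We also do not claim tightness for $\delta>\eps/(8L)$ or for $\Delta>LR$. It would be interesting to determine the complexity in those ranges and for denominators whose gradient has a fixed Lipschitz constant. The numerical performance of the SFSSM remains to be tested.

\end{document}
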